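# Conic Fitting with Bias of Exponentially High Order under Unknown Isotropic Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the bias of fitting a conic to $N$ points perturbed by independent isotropic noise whose distribution is unknown and may change from point to point. For fixed $N\ge6$ and distinct true points on a nondegenerate conic, we construct a fit with bias $O(\epsilon^K)$, where $K=2^{\lfloor (N-1)/5\rfloor}$ and $\epsilon^K$ bounds the $K$th moments of the noise. For equal variances, it also attains the Kanatani–Cramér–Rao bound to leading order. Hyper-renormalization guarantees $K=4$, for Gaussian noise with known variance ratios. We also find the exact worst-case order. Near every configuration containing $n$ disjoint five-point sets that each determine the conic, with no point at a singularity, order $2^n$ is attainable. Near one such configuration, which lies on a pair of lines, no estimator of bounded mean square does uniformly better, even among ellipses.**

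***Index Terms*—Conic, ellipse, curve fitting, statistical bias, renormalization, heteroscedastic noise.**

## I. Introduction

Circular markers and machine parts appear in images as ellipses, and the conics fitted to them are used for calibration, inspection, and pose estimation. Random errors of a fit can be reduced by averaging over many images, but its bias cannot. It is therefore natural to ask how much of the bias can be removed when the noise is not known in advance.

Kanatani [11] modeled image noise as independent and isotropic, with the same magnitude at all points. He showed that least squares is biased, gave a correction that is unbiased to a first approximation [11, Proposition 3], and introduced *renormalization* to apply it without knowing the noise level. Many refinements followed [1], [2], [4], [12]–[15]. The strongest guarantees we know of are those of hyperaccurate correction [12], [15], the doubly optimal fit [1], and hyper-renormalization [13]. For Gaussian noise whose covariances are known up to a common factor $\sigma^2$, these methods attain the Kanatani–Cramér–Rao (KCR) bound [3] to leading order and leave a bias of $O(\sigma^4)$. Adjusted least squares [17] has a different aim, namely consistency as $N\to\infty$.

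In this paper, we assume only that the noise is independent and isotropic, with enough finite moments. Every point may have its own unknown distribution. We show that the attainable *order* of the bias nevertheless grows exponentially with $N$.

For distinct points on a nondegenerate conic, an explicit procedure attains the order $2^{\lfloor (N-1)/5\rfloor}$, together with the leading-order KCR bound when the variances are equal (Theorem 1). For configurations of nonsingular points that contain $n$ disjoint five-point sets, each determining the conic, the worst case of the best locally attainable order is exactly $2^n$ (Theorems 2 and 3). On every open set of ellipse configurations, the order is at most a finite number depending only on $N$ (Theorem 4). The two impossibility results concern estimators of bounded mean square, and they use unequal variances. Throughout, $N$ is fixed and the noise is small.

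## II. Geometric Conic Fitting

We write a conic in the $XY$ plane as

$$q_\theta=(\theta,\xi)=0,\qquad \xi=(X^2,\sqrt2XY,Y^2,\sqrt2X,\sqrt2Y,1)^\top, \tag{1}$$

with $\|\theta\|=1$. Thus $\theta$ is the normalized matrix $Q$ of [11], with the focal length as the unit of length. We fix the sign by $\theta_1+\theta_3>0$, which covers all ellipses. Conics with $\theta_1+\theta_3=0$ are left out. Theorems 1 and 2 apply to them as well if another linear form is used to fix the sign.

Let $N\ge6$. Let $M\subset\mathbb R^{2N}$ be the set of *configurations* $p=(p_1,\dots,p_N)$ that lie on exactly one conic $\theta(p)$ and satisfy $\nabla q_\theta(p_\alpha)\neq0$ for all $\alpha$. Define

$$\nu_\alpha=\frac{\nabla q_\theta(p_\alpha)}{\|\nabla q_\theta(p_\alpha)\|},\qquad v_\alpha=\frac{\xi(p_\alpha)}{\|\nabla q_\theta(p_\alpha)\|}. \tag{2}$$

The vectors $v_\alpha$ span the five-dimensional space $\theta^\perp$. We call a set of five indices a *frame* if its vectors $v_\alpha$ form a basis, that is, if its five points determine the conic. We use two kinds of open subsets of $M$:

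- $M_n$ consists of the configurations having $n$ disjoint frames. Repeated points and line pairs are allowed.
- $M^\circ$ consists of the configurations of $N$ distinct points on a nondegenerate conic.

By Bézout's theorem, any five indices form a frame when $p\in M^\circ$. Hence $M^\circ\subset M_{\lfloor N/5\rfloor}$.

Near any $p\in M$, the points of a frame determine the conic analytically, and each other point imposes one independent equation. So $M$ is an analytic submanifold of dimension $N+5$. Differentiating (1), we see that its tangent vectors $\delta p$ are those satisfying

$$(\nu_\alpha,\delta p_\alpha)=-(v_\alpha,\delta\theta),\qquad \alpha=1,\dots,N, \tag{3}$$

for some $\delta\theta\in\theta^\perp$. Every such $\delta\theta$ occurs. The normal space consists of the vectors $(t_\alpha\nu_\alpha)_{\alpha}$ with $t$ in

$$L=\Big\{t\in\mathbb R^N:\ \sum_\alpha t_\alpha v_\alpha=0\Big\}. \tag{4}$$

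Let $\Pi=\Pi(p)$ be the orthogonal projection of $\mathbb R^N$ onto $L$.

For data $x$ in a neighborhood of $M$, the nearest configuration $\pi(x)\in M$ is unique and depends analytically on $x$. The *geometric fit* is $f_0(x)=\theta(\pi(x))$, and its *residuals* are $r_\alpha(x)=x_\alpha-\pi(x)_\alpha$. The derivative of $\pi$ at $p\in M$ is the orthogonal projection onto the tangent space. Put $y_\alpha=(\nu_\alpha,e_\alpha)$ and $W=\sum_\alpha v_\alpha v_\alpha^\top$, and let $W^-$ be the pseudoinverse of $W$. Then (3) and (4) give

$$r_\alpha(p+e)=(\Pi y)_\alpha\nu_\alpha+O(\|e\|^2), \tag{5}$$

$$f_0(p+e)=\theta(p)-W^-\sum_\alpha y_\alpha v_\alpha+O(\|e\|^2). \tag{6}$$

## III. Statistical Model of Noise and Bias

We observe $x_\alpha=p_\alpha+e_\alpha$, where $p\in M$ is unknown. The errors $e_\alpha\in\mathbb R^2$ are independent, and each has a rotation-invariant distribution. We call such noise *isotropic* and measure it by

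$$\epsilon_K=\max_\alpha\big(E\|e_\alpha\|^K\big)^{1/K}. \tag{7}$$

The model of [11] is the case in which all points have the same root mean square error. If distributions with finite $K$th moments are scaled down together, $\epsilon_K$ is proportional to that error.

Let $\Delta_\alpha$ be the Laplacian in the two coordinates of $x_\alpha$, and let $\Delta=\sum_\alpha\Delta_\alpha$. For a multi-index $\kappa=(\kappa_1,\dots,\kappa_N)$, write $\Delta^\kappa=\prod_\alpha\Delta_\alpha^{\kappa_\alpha}$ and $t^{2\kappa}=\prod_\alpha t_\alpha^{2\kappa_\alpha}$.

*Proposition 1:* Let $U\subset M$ be open and let $K\ge2$ be even. Let $f:\mathbb R^{2N}\to\mathbb R^6$ be bounded, measurable, smooth in a neighborhood of $U$, and equal to $\theta$ on $U$. Then

$$E[f(x)]-\theta(p)=\sum_{1\le|\kappa|<K/2}\Delta^\kappa f(p)\prod_\alpha\frac{E\|e_\alpha\|^{2\kappa_\alpha}}{4^{\kappa_\alpha}(\kappa_\alpha!)^2}+O(\epsilon_K^K), \tag{8}$$

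uniformly over $p$ in compact subsets of $U$ and over all isotropic noise with $\epsilon_K<\infty$.

*Proof:* The function $f(p+e)$ differs from its Taylor polynomial of degree $K-1$ by at most $C\|e\|^K$. This holds for small $e$ by smoothness and for all other $e$ by boundedness. By Pizzetti's formula, the mean of a polynomial $T$ over the circle of radius $\rho$ about the origin of $\mathbb R^2$ is $\sum_k\rho^{2k}\Delta^kT(0)/(4^k(k!)^2)$. Apply this to each $e_\alpha$ in turn, using independence. ∎

If $e_\alpha$ is Gaussian with covariance $2\tau_\alpha I$, the product in (8) is $\tau^\kappa/\kappa!$. If all the $\tau_\alpha$ have a common value $\tau_0$, the sum reduces to $\sum_{1\le j<K/2}\tau_0^j\Delta^jf(p)/j!$.

Existing methods cancel the single term $\Delta f$, or its component orthogonal to $\theta$. In our model, each $\Delta^\kappa f$ must be canceled separately. In effect, we must estimate products of high moments of $N$ different distributions, with one observation from each.

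## IV. Independence of Squared Residuals

By (5), the residuals lie, to first order, in the space $L$. We now show that their squares satisfy no polynomial relation of low degree. A polynomial *vanishes to order $m$* at a point if all its derivatives of order less than $m$ are zero there.

*Proposition 2:* Let $a_1,\dots,a_5$ be a basis of $\mathbb R^5$. Let $F_h$ be polynomials of bounded degree that converge to $F$ as $h\downarrow0$. If $F_h$ vanishes to order $m$ at the 32 points $z+h(\pm a_1\pm\cdots\pm a_5)$, then $F$ vanishes to order $2m$ at $z$.

*Proof:* We may assume that $z=0$ and that the basis is the standard one. Let $\gamma$ be a multi-index with $|\gamma|<2m$. In the $i$th variable, take the divided difference on the $\gamma_i+1$ nodes $h,-h,h,-h,\dots$. No node occurs more than $\lfloor\gamma_i/2\rfloor+1$ times, so this difference uses derivatives of order at most $\lfloor\gamma_i/2\rfloor$.

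The composition of the five differences therefore uses only derivatives of total order at most $|\gamma|/2<m$ at the 32 points. Its value on $F_h$ is zero. As $h\downarrow0$, this value tends to $\partial^\gamma F(0)/\gamma!$. ∎

*Proposition 3:* Suppose $v_1,\dots,v_N\in\mathbb R^5$ contain $n\geq1$ bases with disjoint index sets $B_1,\dots,B_n$, and let $J$ be the set of remaining indices. Let $F(t)$ be a nonzero polynomial that is even in each variable and vanishes whenever $\sum_\alpha t_\alpha v_\alpha=\zeta$, where $\zeta$ is fixed. Then:

1) $\deg F\ge2^{n-1}$.
2) If some vector of $\zeta+\operatorname{span}\{v_\alpha:\alpha\in J\}$ has five nonzero coordinates in the basis $B_1$, then $\deg F\ge2^n$.

*Proof:* Use $B_1$ as the coordinate basis, and write $z=(t_\alpha)_{\alpha\in B_1}$. Fix generic values of $t_\alpha$ for $\alpha\in J$, so that $F$ remains nonzero, and put $z_0=\zeta-\sum_{\alpha\in J}t_\alpha v_\alpha$. In case 2), we can also arrange that no coordinate of $z_0$ is zero.

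For $k=n,n-1,\dots,1$, we construct a nonzero polynomial $F_k(z,t_{B_2},\dots,t_{B_k})$, even in each variable and of degree at most $\deg F$, with the following property. For all values of $t_{B_2},\dots,t_{B_k}$, it vanishes as a polynomial in $z$ to order $2^{n-k}$ at

$$z=z_0-\sum_{\alpha\in B_2\cup\dots\cup B_k}t_\alpha v_\alpha. \tag{9}$$

We start with $F_n=F$. Given $F_k$ with $k\geq 2$, put $t'=(t_{B_2},\dots,t_{B_{k-1}})$ and expand in $h$:

$$F_k(z,t',hu)=h^j\Psi(z,t',u)+O(h^{j+1}),\qquad\Psi\ne0. \tag{10}$$

Choose $u$ with five nonzero entries such that $F_{k-1}=\Psi(\cdot,\cdot,u)$ is nonzero. This polynomial is even in each variable, and its degree is at most that of $F_k$. Since $F_k$ is even in the variables of $B_k$, the polynomial $h^{-j}F_k(\cdot,t',hu)$ vanishes to order $2^{n-k}$ at all the points

$$z_0-\sum_{\alpha\in B_2\cup\dots\cup B_{k-1}}t_\alpha v_\alpha+h\sum_{\alpha\in B_k}\pm u_\alpha v_\alpha .$$

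Proposition 2 now gives the required property of $F_{k-1}$.

The last polynomial $F_1(z)$ is nonzero and vanishes to order $2^{n-1}$ at $z_0$. This proves 1).

By evenness, $F_1$ vanishes to the same order at all sign changes of $z_0$. In case 2), these are the 32 vertices of a box centered at the origin. Let $D=\deg F_1$, and apply Proposition 2 to $h^DF_1(z/h)$. The limit is a nonzero form of degree $D$ that vanishes to order $2^n$ at the origin. Hence $D\ge2^n$. ∎

Letting multiple points collide is a standard device in polynomial interpolation. The image of $L$ under coordinate-wise squaring was studied by Dey, Görlach, and Kaihnsa [5], who computed its degree as a variety. What we need, and what Proposition 3 gives, is a lower bound on the degree of *every* hypersurface that contains it.

For $|\kappa|=|\kappa'|=j$, define the constants

$$G^{(j)}_{\kappa\kappa'}(p)=\partial_y^{2\kappa}\,(\Pi y)^{2\kappa'}. \tag{11}$$

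In the rest of this section and in the next, $(U,K)$ denotes either of the pairs

$$\big(M^\circ,\ 2^{\lfloor (N-1)/5\rfloor}\big)\qquad\text{or}\qquad\big(M_n,\ 2^{n-1}\big),\quad n\ge2. \tag{12}$$

*Proposition 4:* The matrix $G^{(j)}(p)$ is positive definite for $p\in U$ and $1\le j<K/2$.

*Proof:* Put $h_\kappa(y)=(\Pi y)^{2\kappa}$. On functions of $\Pi y$, the operators $\partial_y$ and $\Pi\partial_y$ agree, so $G^{(j)}_{\kappa\kappa'}=h_\kappa(\partial_y)h_{\kappa'}$. The pairing $h(\partial_y)h'$ is an inner product on forms of degree $2j$, since the monomials are orthogonal and have positive norms. Thus $G^{(j)}$ is a Gram matrix. It is singular only if a nontrivial combination of the $t^{2\kappa}$, $|\kappa|=j$, vanishes on $L$.

For $U=M_n$, this is excluded by part 1) of Proposition 3 with $\zeta=0$. For $U=M^\circ$, take $n=\lfloor (N-1)/5\rfloor$ disjoint frames. At least one index $\alpha$ is left over. Since any five of the vectors are independent, $v_\alpha$ has no zero coordinate in the basis $B_1$, and part 2) applies. ∎

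## V. Moment Renormalization

Renormalization adjusts one constant to the noise. The following procedure uses one product of squared residuals for each product of moments in (8). It takes an even integer $K'\ge K$, which is the order desired for Gaussian noise of equal variances.

Moment Renormalization$(x)$:

1) Let $f_0$ be the geometric fit, with nearest configuration $\pi(x)$ and residuals $r_\alpha(x)$.

2) For $j=1,\dots,K/2-1$, define functions $c_\kappa:U\to\mathbb R^6$, $|\kappa|=j$, by

$$\sum_{|\kappa'|=j}G^{(j)}_{\kappa\kappa'}(p)\,c_{\kappa'}(p)=\Delta^\kappa f_{j-1}(p), \tag{13}$$

and let

$$f_j(x)=f_{j-1}(x)-\sum_{|\kappa|=j}c_\kappa(\pi(x))\prod_\alpha\|r_\alpha(x)\|^{2\kappa_\alpha}. \tag{14}$$

3) For $j=K/2,\dots,K'/2-1$, let

$$f_j(x)=f_{j-1}(x)-\frac{(\Delta^jf_{j-1})(\pi(x))}{\prod_{i=1}^j2i(2i+N-7)}\Big(\sum_\alpha\|r_\alpha(x)\|^2\Big)^j. \tag{15}$$

4) Return $\hat\theta=f_{K'/2-1}(x)$ if it is defined and has norm at most 2. Otherwise return $0$.

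The procedure uses no information about the noise. Its output is not rescaled to unit length, because the mean of a nonconstant unit vector is never a unit vector.

*Theorem 1:* Let $N\ge6$ and let $(U,K)$ be as in (12). The following bounds hold uniformly for $p$ in compact subsets of $U$, with constants that do not depend on the noise distributions.

1) For all isotropic noise,

$$\|E[\hat\theta]-\theta\|\le C\epsilon_K^K. \tag{16}$$

2) For isotropic noise with $E[e_\alpha e_\alpha^\top]=\sigma^2I$ for all $\alpha$,

$$E[(\hat\theta-\theta)(\hat\theta-\theta)^\top]=\sigma^2W^-+O(\epsilon_4^4), \tag{17}$$

where $\sigma^2W^-$ is the KCR bound.

3) For Gaussian noise with common covariance $\sigma^2I$, the bias is $O(\sigma^{K'})$.

*Proof:* By Proposition 4, (13) has a unique solution, which is analytic on $U$. Hence each $f_j$ is analytic near $U$. The $j$th correction vanishes to order $2j$ on $U$, so it changes no derivative of order less than $2j$ there. In particular, $f_j=\theta$ on $U$, and Step 4 has no effect near $U$.

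By (5), the correction subtracted in (14) equals, at $x=p+e$,

$$\sum_{|\kappa'|=j}c_{\kappa'}(p)(\Pi y)^{2\kappa'}+O(\|e\|^{2j+1}).$$

On functions of $y$, the operator $\Delta_\alpha$ acts as $\partial^2/\partial y_\alpha^2$. By (11) and (13), we get $\Delta^\kappa f_j(p)=0$ for $|\kappa|=j$, and later steps preserve this. Thus $\Delta^\kappa\hat\theta=0$ on $U$ for $1\le|\kappa|<K/2$. Proposition 1 gives 1).

Since $\dim L=N-5$, the denominator in (15) equals $\Delta_y^j\|\Pi y\|^{2j}$. So Step 3 gives $\Delta^jf_j=0$ on $U$. Together with Step 2, this yields $\Delta^j\hat\theta=0$ on $U$ for $1\le j<K'/2$. The Gaussian form of (8) gives 3).

Finally, $\hat\theta$ has the same first derivative on $U$ as $f_0$. Let $\ell(e)$ be the linear term in (6). Then $(\hat\theta-\theta)(\hat\theta-\theta)^\top$ is the sum of $\ell(e)\ell(e)^\top$, a cubic form in $e$, and a remainder bounded by $C\|e\|^4$. The cubic form has mean zero by symmetry. The first term has mean $\sigma^2W^-WW^-=\sigma^2W^-$. This proves 2). ∎

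*Example:* For distinct points, (16) has order 4 at $N=11$, order 8 at $N=16$, order 16 at $N=21$, and order 64 at $N=31$. Step 2 may be stopped after any $j$, which gives order $2j+2$.

For $j=1$, the matrix (11) has entries $2\Pi_{\alpha\beta}^2$. Suppose $N\ge10$ points are equally spaced on a circle. Then $I-\Pi$ projects onto the trigonometric polynomials of degree at most 2. The matrix $G^{(1)}$ is circulant, with eigenvalue

$$\frac2N\big(N-10+\max(5-|k|,0)\big)$$

at frequency $k$, $|k|\le N/2$. It is singular for $N=10$. Thus Step 2 cannot in general begin before $N=11$, which is where (12) lets it begin.

Subtracting an estimated bias from a maximum likelihood fit is the idea of hyperaccurate correction [12], [15]. Inverting the matrix $(\Pi_{\alpha\beta}^2)$ is the classical way to estimate unequal variances in linear regression [6], [10], [20], and polynomial estimates of a common skewness and kurtosis appear in [19]. Step 3 is a version of repeated bias correction, which is familiar in other models [9], [16]. The new point is that Step 2 can be continued to an exponentially high order.

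## VI. Limits of Bias Removal

### A. Attaining the Order $2^n$

On $M_n$, Theorem 1 gives the order $2^{n-1}$. Locally, this order can be doubled by solving differential equations in place of (13). We use weighted symbols in the manner of Douglis and Nirenberg [7]. Analytic solvability of such systems is classical [8], and we include the reduction that we need.

*Theorem 2:* Let $p\in M_n$, $n\ge1$, and let $K=2^n$. There are a neighborhood of $p$ in $M$ and a bounded estimator $f$ such that $\|E[f]-\theta\|\le C\epsilon_K^K$ on that neighborhood for all isotropic noise.

*Proof:* Take analytic coordinates $(\mu,z)$ centered at $p$ with $M=\{z=0\}$. We seek $f=\sum_{|\beta|\le K-2}w_\beta(\mu)z^\beta/\beta!$ on a small neighborhood of $p$, and set $f=0$ elsewhere. By Proposition 1, it suffices to solve

$$\Delta^\kappa f|_M=\sum_\beta D_{\kappa\beta}w_\beta=\begin{cases}\theta,&\kappa=0,\\0,&1\le|\kappa|<K/2.\end{cases} \tag{18}$$

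Here $D_{\kappa\beta}$ is an analytic differential operator in $\mu$ of order at most $2|\kappa|-|\beta|$. Let $S_{\kappa\beta}(\mu,\omega)$ be its symbol of that order. Operators and symbols of negative order are zero. At the covector $k=\omega\cdot d\mu+\eta\cdot dz$, with Cartesian components $k_\alpha\in\mathbb R^2$, the symbol of $\Delta^\kappa$ is

$$\prod_\alpha\|k_\alpha\|^{2\kappa_\alpha}=\sum_\beta S_{\kappa\beta}(\mu,\omega)\eta^\beta. \tag{19}$$

Let $B_1$ be one of the $n$ disjoint frames, and let $t^0\in\mathbb R^N$ be its indicator vector. Let $\omega^0$ be the restriction of $(t^0_\alpha\nu_\alpha)_\alpha$ to the tangent space at $p$. Since $t^0\notin L$, we have $\omega^0\ne0$, and we may choose $\mu$ so that $\omega^0=d\mu_1$ at $p$.

With $\omega=\omega^0$ and $\eta$ varying, $k$ runs over the vectors $(t_\alpha\nu_\alpha)_\alpha$ with $t\in t^0+L$, and (19) equals $t^{2\kappa}$. By part 2) of Proposition 3 with $\zeta=\sum_{\alpha\in B_1}v_\alpha$, the monomials $t^{2\kappa}$ with $|\kappa|<K/2$ are linearly independent on $t^0+L$. Hence $S(0,\omega^0)$ has full row rank. Keep a set of columns that forms an invertible square matrix, again denoted by $S$, and set the other $w_\beta$ to zero.

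The determinant of $S$ is homogeneous in $\omega$ of degree $d=\sum_\kappa2|\kappa|-\sum_\beta|\beta|\ge0$. The $(\beta,\kappa)$ entry of its adjugate is homogeneous of degree $d-2|\kappa|+|\beta|$. Let $A_{\beta\kappa}$ be an analytic operator of that order with this entry as its symbol. Introduce new unknowns $g_\kappa$ by

$$w_\beta=\sum_\kappa A_{\beta\kappa}\,\partial_1^{2|\kappa|+1}g_\kappa,\qquad\partial_1=\partial/\partial\mu_1 .$$

Equation $\kappa$ of (18) then has order $d_\kappa=d+2|\kappa|+1$. Its part of this order involves only $g_\kappa$ and has symbol $\omega_1^{2|\kappa|+1}\det S$. Near $p$, it can therefore be written as

$$\partial_1^{d_\kappa}g_\kappa=\Phi_\kappa, \tag{20}$$

where $\Phi_\kappa$ is affine, with analytic coefficients, in derivatives of the unknowns of total order at most $d_\kappa$ and of order less than $d_\kappa$ in $\mu_1$.

Let $d_*=\max_\kappa d_\kappa$. Applying $\partial_1^{d_*-d_\kappa}$ to (20) gives a system of order $d_*$ in Cauchy–Kovalevskaya form. We prescribe the data $\partial_1^ig_\kappa$ on $\mu_1=0$, for $i<d_*$, in increasing order of $i$. For $i<d_\kappa$, we take zero. For $i\geq d_\kappa$, we take $\partial_1^{i-d_\kappa}\Phi_\kappa$, which involves only data already prescribed.

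The Cauchy–Kovalevskaya theorem gives an analytic solution near $p$. The difference of the two sides of (20) is annihilated by $\partial_1^{d_*-d_\kappa}$ and has zero initial data. Hence it vanishes, and (18) holds. ∎

### B. Obstructions

For the converse, Gaussian noise with unequal variances suffices. Let $e_\alpha$ have covariance $2\tau_\alpha I$. We say that a measurable estimator $f$ has *Gaussian order $K$ on* $\Omega\subset M$, where $K>0$ is real, if

$$E\|f\|^2\le C,\qquad\|E[f]-\theta(p)\|\le C\epsilon^K \tag{21}$$

for all small $\epsilon$, all $p\in\Omega$, and all $\tau\in[\epsilon^2,2\epsilon^2]^N$. The estimator need not be continuous, and it may depend on $\epsilon$. The estimators of Theorems 1 and 2 satisfy (21) locally, with their respective values of $K$.

As a function of the mean $x\in\mathbb R^{2N}$ and of $\tau$, the expectation $u(x,\tau)=E[f(x+e)]$ satisfies the heat equations

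$$\partial u/\partial\tau_\alpha=\Delta_\alpha u,\qquad\alpha=1,\dots,N. \tag{22}$$

Let $\mu$ be coordinates on $M$ centered at $p$. An *obstruction of weight $m$ at $p$* is an operator

$$P=\sum_{|\beta|+2|\kappa|\le m}a_{\beta\kappa}\,\partial_\mu^\beta\partial_\tau^\kappa\Big|_{\mu=0},\qquad a_{\beta\kappa}\in\mathbb R,$$

that annihilates every smooth local solution of (22) but has $P\theta\ne0$. Here $\theta$ is regarded as independent of $\tau$. By the chain rule, this notion does not depend on the choice of coordinates.

*Proposition 5:* Suppose there is an obstruction of weight $m$ at $p$. Suppose also that, in some coordinates centered at $p$, the closure of $\Omega$ contains a cube $[0,\delta]^{N+5}$. Then no estimator has Gaussian order $K>m$ on $\Omega$.

*Proof:* Assume (21). By Fatou's lemma, the bound on $E\|f\|^2$ holds on the whole cube. Wherever this second moment is finite, $u$ is smooth nearby and can be differentiated under the integral, because the nearby Gaussian likelihood ratios and their derivatives are dominated by square-integrable functions. By continuity, the bias bound also holds on the cube. Define

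$$b(\mu,\tau)=u(\epsilon\mu,\epsilon^2\tau)-\theta(\epsilon\mu),\qquad(\mu,\tau)\in[0,1]^{N+5}\times[1,2]^N,$$

where points of $M$ are identified with their coordinates.

Each derivative of the Gaussian density in these scaled variables is the density times a polynomial in $e/\epsilon$, with coefficients bounded uniformly in $\epsilon$. By the Cauchy–Schwarz inequality, $\|b\|_{C^l}\le C_l$ for every $l$. Also, $\|b\|_{C^0}\le C\epsilon^K$. On a cube, the interpolation inequality

$$\|b\|_{C^m}\le C'_l\,\|b\|_{C^0}^{1-m/l}\,\|b\|_{C^l}^{m/l},\qquad l>m,$$

holds [18]. Since $Pu=0$, we obtain

$$\|P\theta\|=\|P(u-\theta)\|=O\big(\epsilon^{-m}\|b\|_{C^m}\big)=O\big(\epsilon^{K(1-m/l)-m}\big).$$

If $K>m$, the exponent is positive for large $l$. Letting $\epsilon\to0$ gives $P\theta=0$, a contradiction. ∎

Let $\mathcal E\subset M^\circ$ be the set of configurations of $N$ distinct points on an ellipse.

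*Theorem 3:* Let $1\le n\le N/5$. There is a configuration $p^*\in M_n$, lying on two parallel lines, with the following property. For every neighborhood $V$ of $p^*$ in $M$, no estimator has Gaussian order greater than $2^n$ on $V\cap\mathcal E$.

*Proof:* Place $p_1,\dots,p_n$ at $(1,0)$ and $n$ further points at the origin. Distribute the remaining points over $(0,h)$, $(1,h)$, and $(2,h)$, with at least $n$ at each; $h>0$ is chosen below. These five locations determine the conic $Y(Y-h)=0$, so $p^*\in M_n$.

Use polar coordinates $(\rho_\alpha,\phi_\alpha)$ for the first $n$ points, and keep the others fixed. For these $n$ points, (22) reads

$$\partial_{\phi_\alpha}^2u=T_\alpha u,\qquad T_\alpha=\rho_\alpha^2\partial_{\tau_\alpha}-(\rho_\alpha\partial_{\rho_\alpha})^2. \tag{23}$$

The $T_\alpha$ commute with one another and with all the angular derivatives. Hence $\prod_\alpha\partial_{\phi_\alpha}^{2\kappa_\alpha}u=T^\kappa u$.

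Put $m=2^n$. The following product over all choices of signs is even in every $t_\alpha$ (cf. [5, Section 3.1]), so it has the form

$$\prod_{\pm}(z\pm t_1\pm\cdots\pm t_n)=z^m+\sum_{1\le|\kappa|\le m/2}a_\kappa z^{m-2|\kappa|}t^{2\kappa}. \tag{24}$$

It vanishes when $z=t_1+\dots+t_n$. Substitute $t_\alpha=\partial_{\phi_\alpha}$ and $z=\sum_\alpha\partial_{\phi_\alpha}$, apply the result to $u$, and restrict to $\phi_1=\dots=\phi_n=\phi$. Denoting the restriction of $u$ by $\bar u$, we get

$$\Big(\partial_\phi^m+\sum_{1\le|\kappa|\le m/2}a_\kappa\,\partial_\phi^{m-2|\kappa|}T^\kappa\Big)\bar u=0. \tag{25}$$

For $\phi$ near $0$ and $\rho_\alpha$ near $1$, the restricted configurations belong to $M$. Their conic is $(Y\cos\phi-X\sin\phi)(Y-h)=0$, which depends on $\phi$ alone. Let $P$ be the operator in (25), evaluated at $\phi=0$ and $\rho_\alpha=1$. It has weight $m$. Each $T_\alpha$ annihilates $\theta$, so $P\theta=\theta^{(m)}(0)$. Normalizing the conic gives

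$$\theta_3(\phi)=\Big(1+\frac{h^2}2\Big)^{-1/2}\cos\phi\,\Big(1-\frac{\sin^2\phi}{2+h^2}\Big)^{-1/2}. \tag{26}$$

As $h\to\infty$, the $m$th derivative at $0$ of the product of the last two factors tends to that of $\cos\phi$. This limit is $\pm1$, because $m$ is even. We fix $h$ so large that $\theta_3^{(m)}(0)\ne0$. Then $P$ is an obstruction at $p^*$.

It remains to find the cube. The discriminant $\theta_1\theta_3-\theta_2^2/2$ vanishes at $p^*$, and its differential there is $\theta_3\,d\theta_1$. This is nonzero by (3), since $(1,0,\dots,0)^\top\in\theta^\perp$. We may therefore use the discriminant as the coordinate $\mu_1$. Configurations with $\mu_1>0$ lie on ellipses. Sliding the points along their ellipse shows that $\mathcal E$ is dense among them. Hence Proposition 5 applies to $V\cap\mathcal E$. ∎

Theorems 2 and 3 show that the best locally attainable order has minimum exactly $2^n$ over $M_n$. The configuration $p^*$ is special. For fits that depend analytically on the data, however, its obstruction reaches almost every ellipse configuration.

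*Corollary:* Let $N\ge10$ and $n=\lfloor N/5\rfloor$. Let $f$ be bounded, measurable, analytic near $M_n$, and equal to $\theta$ on $M_n$. For almost every $p\in\mathcal E$, there are $\tau^0\in[1,2]^N$ and $c>0$ such that the Gaussian bias at $\tau=\epsilon^2\tau^0$ has norm at least $c\,\epsilon^{2^n}$ for all small $\epsilon$.

*Proof:* Any two configurations in $\mathcal E$ can be joined by a path of ellipse configurations along which at most one pair of points coincides at a time. Such a path stays in $M_n$, since the two coincident points can be put into different frames. Hence $\mathcal E$ lies in one connected component of $M_n$, and so does its limit point $p^*$.

Suppose all $\Delta^\kappa f$ with $1\le|\kappa|\le2^{n-1}$ vanished on this component. Proposition 1 would then give order $2^n+2$ near $p^*$, contrary to Theorem 3. So one of these analytic functions is nonzero almost everywhere on the component. At such a point $p$, let $j$ be the least positive degree for which $\sum_{|\kappa|=j}\tau^\kappa\Delta^\kappa f(p)/\kappa!$ is a nonzero polynomial in $\tau$. Choose $\tau^0\in[1,2]^N$ where it does not vanish. By (8), the bias has exact order $\epsilon^{2j}$, and $2j\le2^n$. ∎

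Without analyticity of the estimator, we can still show that the order is finite near every ellipse. This contrasts with part 3) of Theorem 1, by which every order is attainable for Gaussian noise of equal variances.

*Theorem 4:* For each $N\geq6$ there is a finite number $K_N$ such that no estimator has Gaussian order greater than $K_N$ on any nonempty open subset $\Omega$ of $\mathcal E$.

*Proof:* Choose a configuration in $\Omega$ on a noncircular ellipse, with foci a distance $2c$ apart. Along the principal axes, use the elliptic coordinates

$$X=c\cosh s\cos\phi,\qquad Y=c\sinh s\sin\phi$$

for each point. Then (22) becomes

$$\partial_{s_\alpha}^2u=(\cosh^2s_\alpha\,\Lambda_\alpha-\Gamma_\alpha)u, \tag{27}$$

where $\Lambda_\alpha=c^2\partial_{\tau_\alpha}$ and $\Gamma_\alpha=\partial_{\phi_\alpha}^2+\cos^2\phi_\alpha\,\Lambda_\alpha$. These operators commute with one another, with the $\partial_{s_\alpha}$, and with functions of the $s_\alpha$.

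For $I\subset\{1,\dots,N\}$, let $u_I$ be the restriction of $\prod_{\alpha\in I}\partial_{s_\alpha}u$ to $s_1=\dots=s_N=s$. The restricted configurations lie on confocal ellipses. By (27),

$$\partial_su_I=\sum_{\alpha\notin I}u_{I\cup\{\alpha\}}+\sum_{\alpha\in I}(\cosh^2s\,\Lambda_\alpha-\Gamma_\alpha)u_{I\setminus\{\alpha\}}. \tag{28}$$

Iterating gives $\partial_s^ju_\emptyset=\sum_IH_{jI}u_I$. The vectors $H_j=(H_{jI})_I$ depend only on $N$, and their entries lie in the Noetherian ring $\mathbb R[e^{2s},e^{-2s}][\Lambda,\Gamma]$. The submodules generated by $H_0,\dots,H_j$ stabilize. So for some $l\ge1$ we have $H_l=\sum_{j<l}a_jH_j$, with coefficients $a_j$ in that ring. The operator

$$P=\partial_s^l-\sum_{j<l}a_j(s,\Lambda,\Gamma)\,\partial_s^j$$

annihilates $u_\emptyset$. Its weight is at most a number $K_N$ depending only on $N$. By Proposition 5, it suffices to show that $P\theta$ cannot vanish on an interval of values of $s$.

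On the confocal family, $\theta$ depends only on $s$, so

$$P\theta=\theta^{(l)}-\sum_{j<l}a_j(s,0,0)\,\theta^{(j)}.$$

If this vanished on an interval, $\theta(s)$ would solve a monic linear differential equation with entire coefficients. It would then extend to an entire function of $s$.

With $w=\cosh^2s$, the conic is $(w-1)X^2+wY^2-c^2w(w-1)=0$. Let $\vartheta(w)$ be its coefficient vector in the original image coordinates. This is a real vector polynomial of degree exactly 2. It vanishes at no complex $w$, since $w$ and $w-1$ cannot both be zero. The polynomial $R(w)=\sum_i\vartheta_i(w)^2$ has degree 4, so it has a complex root $w_0$, and $w_0=\cosh^2s_0$ for some complex $s_0$. The identities

$$\theta_i(s)^2R(\cosh^2s)=\vartheta_i(\cosh^2s)^2,\qquad i=1,\dots,6,$$

would hold for all complex $s$. At $s_0$ they give $\vartheta(w_0)=0$, a contradiction. ∎

## VII. Conclusion

For independent isotropic noise and distinct points on a nondegenerate conic, moment renormalization reduces the bias to order $2^{\lfloor (N-1)/5\rfloor}$ without knowing the noise distributions or assuming that they are equal. From $N=16$ on, this exceeds the order guaranteed by hyper-renormalization, and the leading covariance is the same when the variances are equal. Over configurations with $n$ disjoint frames, the worst-case local order is exactly $2^n$. In this sense, each further set of five points doubles the order.

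Some questions remain open. Near a given configuration of distinct points on an ellipse, we know only that the best order over all estimators lies between $2^{\lfloor N/5\rfloor}$ and $K_N$, and our proof gives no explicit bound on $K_N$. Our impossibility results rely on unequal variances, so higher orders may be attainable when the errors share one unknown non-Gaussian distribution. Finally, the constants depend on $N$ and on the order, and we have made no numerical tests. How many corrections are useful at a given noise level is a separate question.
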